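# A Minimax Escape Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A string of length $n$ contains $q$ distinct symbols. Knowing only their frequencies, you must state the probability that the next symbol is new. We assume only that the true probability never increases with time. We show that one answer is then minimax at every ratio $q/n$ simultaneously. It is a function of $q/n$ alone, determined by a differential equation, and it is essentially unique. For small $q/n$ it wastes $\ln\ln(n/q)-1+o(1)$ nats per distinct symbol, and no rule based on $n$ and $q$ can lower the constant $-1$, even for memoryless sources. The natural law of succession and the standard escape methods waste at least a constant times $\ln(n/q)$.

## 1 Introduction

A string has gone by. You have kept the frequency $n_i$ of each symbol and forgotten the order. How much probability should you reserve for the symbols you have not seen? A data compressor needs this number, the *escape probability*, in every context. A language model needs it whenever it backs off.

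Bell, Cleary and Witten held that theory cannot single out an optimal escape probability [1, p. 145]. Ristad [12] replied by deriving one from a prior on strings. But another prior would give another answer. We ask whether some escape probability is best without a prior.

Ristad tests his law on the rising sun, on the elephants of Mars, and on a random number generator that runs through its outputs without repetition. These sources share one property with every memoryless source: the chance of novelty never goes up. We take this as our only assumption, and find that it determines the escape probability.

We first review the earlier answers. We then state the optimal rule and prove matching upper and lower bounds, for all such sources and then for memoryless ones. We close by comparing it with the rules in use. An appendix gives a guarantee for individual strings.

## 2 Escape Estimation

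Symbols are positive integers and logarithms are natural. Let $q_t$ be the number of distinct symbols among the first $t$. Let $\xi_t=q_{t+1}-q_t$ flag a novel symbol, and let $M_t$ be the probability that $\xi_t=1$ given the first $t$ symbols. Thus $M_0=1$.

An *escape rule* $e$ maps each frequency vector $\{n_i\}$ to a number in $[0,1]$. It is *simple* if it depends only on $n$ and $q$. If $e_t$ is its value at time $t$, it encodes the flags in

$$L_e=-\sum_{t=1}^{n-1}\bigl[\xi_t\ln e_t+(1-\xi_t)\ln(1-e_t)\bigr]$$

nats. Write $H$ and $d(\cdot\|\cdot)$ for binary entropy and binary relative entropy. The *redundancy* of $e$ on a source $S$ is

$$R_n(e,S)=\sum_{t=1}^{n-1}E\,d(M_t\|e_t)=E\,L_e-E\sum_{t=1}^{n-1}H(M_t). \tag{1}$$

By the chain rule, the total redundancy of a law of succession is $R_n$ plus nonnegative terms that do not involve its escape probability.

### 2.1 Ristad's Law

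Until the alphabet is exhausted, the natural law [12] escapes with probability

$$q(q+1)/(n^2+n+2q)\approx(q/n)^2.$$

Its competitors, methods A, C and D [2, 9, 5], use $1/(n+1)$, $q/(n+q)$ and $q/2n$. All four rules are simple, and they fail in two opposite ways.

Suppose that one line in a hundred of a log file is a fresh identifier and the other lines are blank. The natural law will forever put the chance of a fresh identifier at one in ten thousand.

Now suppose that a generator emits $Q$ distinct numbers and then only repeats them. Method D goes on reserving $Q/2n$ for an event that never occurs, and wastes about $\frac12Q\ln(n/Q)$ nats. An optimal rule must balance these two errors.

### 2.2 Hutter's Law

The closest earlier work is Hutter's [6]. He optimizes escape probabilities of the form $\beta/(n+\beta)$ and arrives at $\beta\approx q/\ln(n/q)$, which is also the asymptotic form of Fisher's log-series parameter [3]. His upper bounds on total code length contain the term $q\ln\ln(n/q)$, with a factor $3/2$ in the online version. The shape that our rule takes for small $q/n$ is therefore already in his paper. His lower bound, however, concerns only his own family of estimates. The same is true of the bounds of Santhanam, Sarwate and Woo [13] for Chinese restaurant and Pitman–Yor estimates.

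For memoryless sources, the Good–Turing estimate and its variants make good use of the remaining frequencies [4, 10, 11]. Yi and You [14] determine what is lost by keeping only $q$, under one-step squared error and for nearly uniform sources. We know of no earlier determination of the minimax value of (1), either over all escape rules or over all simple ones.

## 3 Monotone Sources

Call a source *monotone* if $M_1\ge M_2\ge\cdots$ almost surely. Memoryless sources are monotone, because the unseen mass can only shrink. So are both examples of section 2.1.

The difficulty of the problem depends on the ratio of distinct symbols to length, so we judge a rule at each ratio $x\in(0,1)$ separately. Its *profile* is

$$\rho_e(x)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup\Bigl\{\frac{R_n(e,S)}{n}:\ S\text{ monotone},\ \Bigl|\frac{Eq_n}{n}-x\Bigr|\le\delta\Bigr\}.$$

Thus $\rho_e(x)/x$ is the worst redundancy per distinct symbol. Define $\rho^\circ_e$ in the same way for memoryless sources.

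One might expect that improving a rule at one ratio must harm it at another. That does not happen. Put $\ell(x)=-\ln(1-x)$, and let $\eta$ be the solution, with $0<\eta(x)<x$, of

$$\eta'(x)=\frac{\eta(1-\eta)\,\ell(x)}{x\,(x-\eta)},\qquad \eta(1^-)=1. \tag{2}$$

Our rule and its profile are

$$e^*(n,q)=\eta\Bigl(\frac q{n+1}\Bigr),\qquad \psi(x)=d\bigl(x\,\|\,\eta(x)\bigr).$$

We show below that $\eta$ exists and is unique, and that as $x\to0$

$$\eta(x)\sim\frac{x}{\ln(1/x)},\qquad \frac{\psi(x)}{x}=\ln\ln\frac1x-1+o(1). \tag{3}$$

**Theorem 1.**

(a) *For every monotone source and every $n$, with $\bar q=Eq_n$,*

$$R_n(e^*,S)\le n\psi(\bar q/n)+21\,\bar q^{3/4}.$$

(b) *Every escape rule satisfies $\rho_e(x)\ge\psi(x)$ for all $0<x<1$. Hence $e^*$ is minimax at every ratio.*

(c) *If a simple rule has $\rho_e(x)=\psi(x)$, then for every compact interval $K\subset(x,1)$,*

$$\frac1{\ln N}\sum_{q\le N}\ \sum_{t:\,q/t\in K}\frac{|e(t,q)-\eta(q/t)|}{q^2}\longrightarrow0\qquad(N\to\infty).$$

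Part (c) says that an optimal simple rule agrees with $\eta$ in logarithmic density. Part (b) covers rules that see all the frequencies, so in the worst case nothing beyond $n$ and $q$ is of any use. A predictor that remembers the order does have sublinear regret against monotone probabilities [7]. So $\psi$ is exactly the price of forgetting the order.

For simple rules, the bound (3) is not an artifact of admitting sources with memory.

**Theorem 2.** *Every simple rule satisfies*

$$\limsup_{x\to0}\Bigl(\frac{\rho^\circ_e(x)}{x}-\ln\ln\frac1x\Bigr)\ge-1,$$

*and $e^*$ attains equality.*

Here simplicity is needed. If $f_1$ symbols have occurred exactly once, then $f_1/n$ estimates $M_n$ with mean squared error $O(1/n)$ on memoryless sources [11]. Clipped to $[n^{-1/4},1-n^{-1/4}]$, it has $\rho^\circ=0$.

## 4 Analysis

### 4.1 The Curve

**Existence and uniqueness.** Write (2) as $\eta'=F(x,\eta)$. On $0<z<x$, the function $F(x,z)$ is positive and increasing in $z$. Consider the curves $\bar z=x/(2-x)$ and $\underline z=1-\sqrt{1-x}$, which satisfy $\underline z<\bar z<x$. Substitution gives

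$$F(x,\bar z)=\frac{2\ell}{x(2-x)}>\bar z'\quad(0<x<1),\qquad F(x,\underline z)=\frac{\ell}{x}<\underline z'\quad(0.99\le x<1).$$

Start a solution on $\bar z$ at $x_1>0.99$ and follow it to the left. It stays below $\bar z$, and it stays above $\underline z$ down to $0.99$. It stays positive because $z=0$ is a solution. As $x_1\uparrow1$, these solutions decrease to a solution $\eta$ with the same three properties, so $\eta(1^-)=1$. The gap between two distinct solutions increases with $x$, so no other solution has this limit. We record that

$$\eta\text{ is increasing and }\ \eta\le x/(2-x). \tag{4}$$

**Asymptotics.** Put $u=\ln(1/x)$ and $v=x/\eta$. For $x\le\frac12$ we have $v\ge\frac32$ by (4), and (2) becomes

$$\frac{dv}{du}=\frac v{v-1}+O(xv).$$

Since $x=\exp(-u)$ is integrable in $u$, Gronwall's inequality gives $v=O(u)$. Then $v-\ln v$ has derivative $1+O(xu)$, so $v\sim u$. Finally $\psi/x=\ln v-1+1/v+O(x)$. This proves (3).

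**Identities.** Define

$$g(x)=H(x)/x,\qquad a=-\ln(1-\eta),\qquad b=-\ln\eta-g.$$

Then $g'=-\ell/x^2$ and $\psi=(1-x)a+xb$. Equation (2) says exactly that $(1-x)a'+xb'=0$. Hence

$$\psi'=b-a,\qquad(\psi/x)'=-a/x^2. \tag{5}$$

The function $a$ increases, so $b$ decreases and $\psi$ is concave. By (4), $g$, $b$ and $\psi$ extend continuously to $x=1$ with value $0$. Also by (4),

$$|b'|=\frac{(1-x)\eta}{x-\eta}\cdot\frac{\ell}{x^2}\le|g'|. \tag{6}$$

We need two estimates for the decreasing function $g$:

$$g(x)\le1+\ln\frac1x,\qquad g(x)-g(y)\le3\sqrt{\frac{y-x}x}\quad(0<x\le y\le1). \tag{7}$$

The first is elementary. For the second, comparing power series gives $|g'(s)|\le1/s+\ell(s)/s$. Since $\int_0^1(\ell/s)^2ds=\pi^2/3<4$, Cauchy–Schwarz gives $g(x)-g(y)\le\ln(y/x)+2\sqrt{y-x}$. Now use $\ln(1+w)\le\sqrt w$.

### 4.2 The Upper Bound

Let $r=t-q$ count the repeated symbols, and define the potential

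$$\Phi(r,q)=(r+q)\,\psi\Bigl(\frac q{r+q}\Bigr).$$

By (5), its partial derivatives in $r$ and $q$ are $a$ and $b$, evaluated at $q/(r+q)$. At time $t$, put $s=q/(t+1)$ and $s^+=(q+1)/(t+1)$.

If the next symbol is attested, $e^*$ pays $a(s)$. This is at most $\Phi(r+1,q)-\Phi(r,q)$, because $a$ increases.

If the next symbol is novel, $e^*$ pays $b(s)+g(s)$. By (6) and (7), this is at most $b(s^+)+g(s^+)+6/\sqrt q$. Moreover $b(s^+)\le\Phi(r,q+1)-\Phi(r,q)$, because $b$ decreases.

Let $t_j$ be the position of the $j$th novel symbol. Summing from $\Phi(0,1)=0$, we find that on every string

$$L_{e^*}\le n\psi(q_n/n)+\sum_{j=2}^{q_n}g(j/t_j)+12\sqrt{q_n}. \tag{8}$$

The middle term is paid for by the entropy of the source. Since $H(M_t)=M_tg(M_t)$,

$$E\sum_{t=1}^{n-1}H(M_t)=E\sum_{j=2}^{q_n}g(M_{t_j-1}). \tag{9}$$

Put $A_t=M_0+\dots+M_{t-1}$ and $Z=\max_{t\le n}|q_t-A_t|$. The martingale $q_t-A_t$ has variance at most $\bar q$, so $EZ\le2\sqrt{\bar q}$ by Doob's inequality. Monotonicity gives

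$$t_jM_{t_j-1}\le A_{t_j}\le j+Z.$$

By (7), then, $g(j/t_j)-g(M_{t_j-1})\le3\sqrt{Z/j}$. The sum over $j$ is at most $6\sqrt{Zq_n}$, whose expectation is at most $6\sqrt2\,\bar q^{3/4}$. Take expectations in (8), use the concavity of $\psi$, and subtract (9). This proves Theorem 1(a). ∎

### 4.3 The Lower Bound

We use the classical method of exhibiting a prior for which our rule is Bayes. An arbitrary rule may favor particular lengths, so the prior must be spread over many scales.

**Averaging.** Give weights to a family of pairs (source, length), depending on a large integer $N$. Let $\nu_1(t,q)$ be the total weighted probability that $t$ is less than the length, $q_t=q$, and $\xi_t=1$. Define $\nu_0$ likewise with $\xi_t=0$. The weighted code length of a simple rule is

$$\sum_{t,q}\bigl[-\nu_1\ln e(t,q)-\nu_0\ln(1-e(t,q))\bigr].$$

For a compact interval $K\subset(0,1)$, let

$$G=\{(t,q):\ \ln N\le q\le N/\ln N,\ \ q/t\in K\},$$

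and write $s=q/t$. Suppose that $\nu_i\ge(1-o(1))h_i(s)/q^2$ uniformly on $G$, for positive continuous functions $h_0,h_1$. Put $h=h_0+h_1$ and $z=h_1/h$. Discard the terms outside $G$. For fixed $q$, the sum over $t$ is a Riemann sum with $|dt|=q\,ds/s^2$, and $\sum1/q\sim\ln N$. So the weighted code length is at least

$$(1-o(1))\Bigl[\ln N\int_K\frac{h\,H(z)}{s^2}\,ds+\Delta_N\Bigr],\qquad \Delta_N=\sum_G\frac{h(s)}{q^2}\,d\bigl(z(s)\,\|\,e(t,q)\bigr). \tag{10}$$

To estimate the $\nu_i$ we use one fact. Let $w\ge0$ be continuous and positive near $K$, and let $t'\in\{t-1,t\}$. Then, uniformly on $G$,

$$\int w(y)\,P\{\mathrm{Bin}(t',y)=q-1\}\,dy\ge(1-o(1))\,\frac{w(s)}t. \tag{11}$$

Indeed, the integral equals $E\,w(Y)/(t'+1)$, where $Y$ has the $\mathrm{Beta}(q,t'-q+2)$ distribution, which concentrates at $s$.

**The least favorable sources.** The source $S(y,Q)$ begins with the symbol 1. While it has used fewer than $Q$ symbols, it emits the least unused symbol with probability $y$, and otherwise emits 1. After that it emits 1 forever. It is a sunrise interleaved with a defective generator, and it is monotone.

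Its frequency vector is always $(t-q+1,1,\dots,1)$. On these sources, therefore, *every escape rule acts as a simple rule*.

Fix $x$. Draw $y\in[x,1]$ with tail function

$$T(s)=P\{y\ge s\}=\exp\Bigl(-\int_x^s\frac{\eta(\sigma)\,d\sigma}{\sigma(\sigma-\eta(\sigma))}\Bigr),$$

placing any leftover mass at $y=1$. Let $\mu=-T'$. For each integer $Q$ in $[\ln N,N]$, run $S(y,Q)$ for $n_Q=\lceil Q/x\rceil$ steps and give it weight $Q^{-2}$.

Let $K\subset(x,1)$ and $(t,q)\in G$. Then $t<n_Q$ for all $Q\ge q$, and two kinds of source contribute.

- Those with $Q>q$ have total weight $(1-o(1))/q$. They reach $(t,q)$ with probability $P\{\mathrm{Bin}(t-1,y)=q-1\}$, and then escape with probability $y$.
- The one with $Q=q$ has weight $q^{-2}$. It is at $(t,q)$ with probability $P\{\mathrm{Bin}(t-1,y)\ge q-1\}$, whose average is $T(s)+o(1)$. It then never escapes.

By (11), we may take

$$h_1=s^2\mu,\qquad h_0=s(1-s)\mu+T.$$

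Since $T=\mu s(s-\eta)/\eta$, we get $z=\eta$. Put $\phi=\psi/s$. Using (5),

$$\frac{hH(\eta)}{s^2}=\frac{h_1(b+g)+h_0a}{s^2}=\mu g+\mu\phi-T\phi'=\mu g-(T\phi)'.$$

As $T(x)=1$ and $g(1)=\phi(1)=0$, the integral of this expression over $(x,1)$ is $E\,g(y)+\phi(x)$.

By (9), the entropy term of $S(y,Q)$ is at most $Qg(y)$. Its weighted total is at most $(1+o(1))E\,g(y)\ln N$. Subtract this from (10), and let $K$ grow to $(x,1)$, which only increases $\Delta_N$. For each fixed $K$, the weighted redundancy is then at least

$$\bigl(\psi(x)/x-o(1)\bigr)\ln N+(1-o(1))\Delta_N. \tag{12}$$

On the other hand, $Eq_{n_Q}/n_Q\to x$ uniformly in $y\ge x$, and $\sum Q^{-2}n_Q\sim(\ln N)/x$. So the weighted redundancy is at most $(\rho_e(x)/x+o(1))\ln N$. Comparison with (12) proves Theorem 1(b).

If $\rho_e(x)=\psi(x)$, the same comparison gives $\Delta_N=o(\ln N)$. By Pinsker's inequality and Cauchy–Schwarz,

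$$\sum_Gq^{-2}\,|e(t,q)-\eta(q/t)|=o(\ln N).$$

The values of $q\le N$ omitted from $G$ contribute $O(\ln\ln N)$. This proves Theorem 1(c). ∎

### 4.4 Memoryless Sources

Write $u=u(s)=\ln(1/s)$. Suppose that the inequality of Theorem 2 fails for a simple rule $e$. Then there is an $\varepsilon>0$ such that $\rho_e^\circ(s)\le s(\ln u-1-2\varepsilon)$ on $(0,2x_0]$, where $x_0$ may be taken as small as we like. By compactness, for every compact $J\subset(0,2x_0]$ and all large $n$, every memoryless source with $\bar q/n\in J$ satisfies

$$R_n\le\bar q\,\bigl(\ln u(\bar q/n)-1-\varepsilon\bigr). \tag{13}$$

Choose $c<1$ with $c(1+\varepsilon)>1$. Take $x<x_0$ and $K\subset(x,x_0)$, and put $u_0=u(x_0)$ and $U=u(x)$. We apply (10) to the union of two families.

**Uniform sources.** For each integer $Q$ in $[\ln N,N]$, run the uniform source on $Q$ symbols for $n_Q=\lceil Q/x\rceil$ steps, with weight $Q^{-2}$. We claim that these contribute at least $c/q^2$ to $\nu_0$ on $G$, provided that $x_0$ is small in terms of $c$.

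Couple the sources as in consistent hashing [8]. In passing from $Q$ to $Q+1$, each of the $t$ observations moves to the new symbol with probability $1/(Q+1)$. Then $q_t$ rises by at most one at each stage, and it is at most $q$ at stage $q$. Hence, with $Q'=\lfloor(1+\delta)q\rfloor$,

$$\sum_{Q=q}^{Q'}P_Q\{q_t=q\}\ge P_{Q'}\{q_t\ge q\}\ge1-\frac{1+\delta}{\delta}\exp\Bigl(-\frac1{(1+\delta)x_0}\Bigr).$$

The last step is Markov's inequality for the number of unseen symbols. Each of these sources has weight at least $(1+\delta)^{-2}q^{-2}$, and repeats a symbol with probability $q/Q\ge(1+\delta)^{-1}$. Choosing $\delta$ small, and then $x_0$ small, proves the claim.

By (7) and (9), the entropy term of each source is at most $\sum_{i\le Q}g(i/Q)\le2Q$. For large $Q$ its ratio $\bar q/n_Q$ lies in $[x/2,x]$, so (13) bounds its redundancy by $Q\ln U$.

**Sources with one heavy symbol.** Give the symbol 1 probability $1-y$, and spread the rest evenly over a large finite set. Taking the set large enough in terms of $N$, we may compute, with negligible error, as if no other symbol ever repeats. Then $M_t=1$ until the symbol 1 appears. Afterwards $M_t=y$, and $q_t-1$ is the number of other symbols so far, a $\mathrm{Bin}(t,y)$ count.

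Weight $y\in[x,x_0]$ with density $c/(y^2u(y))$, and weight each length $n$ in $[\ln N,N]$ by $n^{-2}$. The lengths exceeding $t$ have total weight $(1-o(1))/t$. By (11), this family contributes $cs/u$ to $h_1$ and $c(1-s)/u$ to $h_0$. The entropy term of each source is at most $nH(y)$.

**The contradiction.** Together the two families give

$$h_1=\frac{cs}u,\qquad h_0=\frac{c(1-s)}u+c,\qquad z=\frac s{1+u}.$$

From $z(\ln\frac1z+1-z)\le H(z)\le z(\ln\frac1z+1)$ we obtain

$$hH(z)-\frac cuH(s)\ge\frac{cs}u(\ln u-s).$$

Apply (10), let $K$ grow to $(x,x_0)$, and subtract the entropy terms of both families. Since $|ds|=s\,du$ and $\int_{u_0}^U(s/u)\,du\le1$, the weighted redundancy divided by $\ln N$ is at least

$$c\int_{u_0}^U\frac{\ln u}u\,du-3-o(1).$$

For the second family $\bar q/n\to y$ uniformly. So by (13), the same quantity is at most

$$c\int_{u_0}^U\frac{\ln u-1-\varepsilon}u\,du+\ln U+o(1).$$

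Hence $c(1+\varepsilon)\ln(U/u_0)\le\ln U+3$, which is false for small enough $x$. This proves the inequality of Theorem 2. Equality for $e^*$ follows from Theorem 1(a) and (3). ∎

## 5 Application

The sources $S(y,Q)$ also measure the rules in use. Suppose that on these sources a rule is asymptotic to a continuous function $\tilde e(q/n)$. While the source is active, $q_t/t\to y$. After time about $Q/y$, the ratio is $Q/t$. The law of large numbers and Fatou's lemma give, for $x\le y\le1$,

$$\frac{\rho_e(x)}x\ge\frac{d(y\,\|\,\tilde e(y))}y+\int_x^y\ln\frac1{1-\tilde e(s)}\,\frac{ds}{s^2}. \tag{14}$$

The choice $y=x$ is the log file of section 2.1, and $y=1$ is the generator. Method A has $\tilde e=0$, so its profile is infinite. Table 1 lists the larger of the two bounds for the other rules.

| $x=q/n$ | 0.9 | 0.5 | 0.1 | 0.01 | 0.001 | $x\to0$ |
|---|---|---|---|---|---|---|
| escape probability $\eta(x)$ | 0.65 | 0.175 | 0.0176 | 0.00116 | 0.000089 | $x/\ln\frac1x$ |
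| minimax rule $e^*$ | **0.19** | **0.55** | **0.95** | **1.27** | **1.51** | $\ln\ln\frac1x$ |
| natural law, $\tilde e=x^2$ | 0.29 | 0.86 | 1.44 | 3.62 | 5.91 | $\ln\frac1x$ |
| method D, $\tilde e=x/2$ | 0.76 | 1.12 | 1.99 | 3.15 | 4.30 | $\frac12\ln\frac1x$ |
| method C, $\tilde e=x/(1+x)$ | 0.77 | 1.22 | 2.66 | 4.92 | 7.22 | $\ln\frac1x$ |
| Good–Turing, $\tilde e=x$ | 0.36 | 1.39 | 3.25 | 5.60 | 7.91 | $\ln\frac1x$ |

Table 1: Worst redundancy on monotone sources, in nats per distinct symbol. The first two rows are approximations from a numerical integration of (2); no proof depends on them. The other rows are lower bounds from (14).

Numerically, $\eta$ crosses $x^2$ near $x=0.23$. The natural law is therefore a fair approximation to the minimax rule on short strings with a large vocabulary. It escapes too rarely once the average symbol has been seen many times. The largest value of $\psi$ is about $0.41$ bits per symbol, near $x=0.6$.

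The natural law keeps one advantage. On the pure sunrise string its code length is bounded, whereas that of $e^*$ grows like $\ln\ln n$ by (3). Our guarantees also do not cover files such as Ristad's `pic`, where novelty returns after a long pause. We have not measured the rule on a corpus.

## 6 Conclusion

If the order of the symbols is forgotten and novelty never becomes more likely, then there is an optimal escape probability. It is the solution of (2), it needs only $n$ and $q$, and it is minimax at every ratio at once. Its cost of $\ln\ln(n/q)-1$ nats per distinct symbol cannot be reduced by any simple rule in the limit of small $q/n$, even for memoryless sources. The exact minimax value for simple rules on memoryless sources at a fixed ratio remains open.

## A Individual Strings

Ristad's comparisons hold string by string, and ours can be put in that form. Call a sequence $1=m_0\ge m_1\ge\dots\ge m_{n-1}\ge0$ a *schedule*. Let $L_m$ be the code length obtained by using $m_t$ as the escape probability at time $t$. The schedule may be chosen after seeing the string. In particular, it may be the sequence of unseen masses under any memoryless source.

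**Theorem 3.** *For every string of length $n$ with $q$ distinct symbols, and every schedule,*

$$L_{e^*}-L_m\le n\psi(q/n)+q+12\sqrt q.$$

*No escape rule satisfies this bound on all long strings with the term $q$ replaced by $-\varepsilon q$, for any $\varepsilon>0$.*

*Proof.* By (7) and (8), the first claim follows once we show that $L_m\ge\sum_{j\le q}\ln(t_j/j)$.

Draw independent flags with probabilities $m_t$. The observed flag sequence has probability $\exp(-L_m)$. Any sequence with $q$ novelties at positions $t_j'\le t_j$ is at least as probable. So it suffices to show that there are at least $\prod_jt_j/j$ such sequences.

Put $c_j=t_j-j$, a nondecreasing sequence. Let $N_j$ count the multisets of $j$ nonnegative integers whose $i$th smallest element is at most $c_i$ for every $i$. Through $t_j'\mapsto t_j'-j$, the number we want is $N_q$.

Adding any $v\in\{0,\dots,c_j\}$ to a multiset counted by $N_{j-1}$ gives one counted by $N_j$. Weight this step by the multiplicity of $v$ in the new multiset. Each old multiset sends out total weight $(j-1)+(c_j+1)=t_j$, and each new one receives at most $j$. Hence $N_j\ge N_{j-1}t_j/j$, as required.

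For the second claim, take $m_t=M_t$ and average over a monotone source. By the concavity of $\psi$, the improved bound would give $\rho_e(x)\le\psi(x)-\varepsilon x$, contrary to Theorem 1(b). ∎
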